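# Clustering on Compressed Data: Simulating Arbitrary Encoders by Linear Sketches, and the Cost of Finding the Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors often compress each noisy measurement by a linear sketch before the data are clustered. We ask whether a nonlinear encoder can retain more. The noise is standard Gaussian in $\mathbb R^d$, the centroids form a $k$-dimensional configuration embedded by a Gaussian matrix, and the encoder is any $b$-bit map chosen without knowledge of that matrix. Let $b\le d$, $m_b=d(1-4^{-b/d})$ and $k\ln(2b)\le L=o(b^{1/6})$. We prove that the message can be generated from a linear sketch with $m=(1+o(1))m_b$ rows, with average total variation error $O(e^{-L})$. This holds when the signal-to-noise ratio per coordinate is at most $L/m$, and either the centroids have equal energy or $b\gg L^2\sqrt d$. The value $m_b$ is sharp, and the comparison applies to all decision problems at once.

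We then consider clusters at mutual distance at least $\Delta\ge1$ in an unknown subspace of fixed dimension $k\ge2$, with weights at least $1/d$ and centroid norms at most $\sqrt d$. Finding their number from encoders fixed in advance takes $\exp\Theta(d/(b\Delta^2))$ vectors when $\ln d\ll d/(b\Delta^2)\ll b^{1/6}$. With one round of feedback, polynomially many one-bit messages suffice.

## I. Introduction

A battery-powered sensor pays for every bit it sends. When a network only has to group its measurements into clusters, it is natural to compress each measurement first and to cluster the compressed vectors. The compression rule is then chosen before the centroids, or even their number, are known.

Dupraz, Pastor and Socheleau [1] follow this approach for Gaussian clusters with known covariance; see also [2]. Each vector of $\mathbb R^d$ is multiplied by an $m\times d$ matrix, and their experiments show that the number of clusters is no longer found reliably when $m$ is small. This agrees with noise folding [3]: a generic sketch multiplies the squared separation of the clusters by $m/d$ relative to the noise. It is not clear whether the loss comes from linearity or from compression itself. A vector quantizer or a hash function might preserve structure that a sketch destroys.

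Earlier work answers this question for particular criteria. Data processing inequalities bound the mutual information carried by short messages [4]. Their Fisher information is bounded in [5], [6], with the sharp Gaussian constant in [6], and the minimax quadratic risk under a bit budget is found in [7]. These quantities do not determine how well two nearly identical mixtures can be told apart. In the other direction, Kipnis and Reeves [8] show that one particular encoder, the random spherical code, behaves like additive Gaussian noise in Wasserstein distance. Central limit theorems for random projections [9], [10] apply to general distributions, but their errors decay only polynomially.

We compare encoders in the sense of Blackwell and Le Cam [11], which covers every criterion. The model is given in Section II. In Section III, we show that the output of any $b$-bit encoder can be simulated from about $m_b=d(1-4^{-b/d})$ linear measurements. The centroids must be randomly oriented, low-dimensional and of low signal-to-noise ratio per coordinate. When their energies are equal, the error terms do not depend on $d$. Section IV shows that $m_b$ cannot be lowered, and that the restriction on energies is needed when $b$ is small compared to $\sqrt d$. In this regime, and for $b\ll d$, one bit is thus worth $2\ln2$ linear measurements.

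The proof splits each quantization cell into translates of sub-Gaussian pieces, in the spirit of Eldan's decompositions [12]. Its main step is a dimension-free bound on the Hermite coefficients of such pieces, which improves the usual level-$j$ inequality [13] at low degrees. That step uses the Föllmer drift [14] and a doubling argument of the kind used by Carlen [15]. The simulator is then obtained by running the heat equation backwards.

In Section V, we apply the comparison to the estimation of the number of clusters. Without compression, this problem is studied in [16], [17], and poorly separated mixtures are known to require superpolynomially many samples [18]. We show that any sufficiently strong compression fixed in advance makes well-separated clusters hard as well, and that one round of feedback removes the difficulty. Dagan and Feldman [19] proved an exponential separation of this kind for large-margin classification, by a different method.

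## II. Signal model and notation

In this section, we describe the measurements, the encoders, and the Gaussian experiment to which they are compared.

### A. Signal model

The noise covariance is known, so we work in whitened coordinates. A measurement vector is
$$Y=\Gamma u+G,\qquad G\sim\mathcal N(0,I_d),\quad u\in\mathbb R^k .$$
The matrix $\Gamma\in\mathbb R^{d\times k}$ has independent $\mathcal N(0,1)$ entries and is common to all measurements. A family of $K$ clusters is given by points $u_1,\dots,u_K$, with centroids $\Gamma u_j$. We call $|u|^2$ the *energy* of $u$; it is the signal-to-noise ratio per coordinate. Independent Gaussian centroids, as in the non-sparse model of [1], correspond to orthogonal $u_j$ of equal energy.

A *$b$-bit encoder* is a measurable map $f:\mathbb R^d\to\{1,\dots,2^b\}$ that does not depend on $\Gamma$. A randomized encoder also depends on an independent seed known to the receiver. We set
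$$m_b=d\,(1-4^{-b/d}).$$
Thus $m_b\le 2b\ln2$, and $m_b\ge3b/4$ when $b\le d$.

### B. Linear sketches

The experiment $\mathcal G_m$ consists in observing $V\sim\mathcal N(u,I_k/m)$. It represents $m$ linear measurements.

Indeed, let $A$ be a fixed $n\times d$ matrix of rank $n$. We may take its rows orthonormal, so that $AY\sim\mathcal N(A\Gamma u,I_n)$ and $A\Gamma$ is a standard Gaussian matrix. If $k\le L\le n/9$, the singular values of $A\Gamma$ lie in $\sqrt n\pm3\sqrt L$ outside an event of probability $e^{-L}$. A linear map followed by additional noise then turns $AY$ into $\mathcal G_{(\sqrt n-3\sqrt L)^2}$. In the same way, $\mathcal G_{(\sqrt n+3\sqrt L)^2}$ can be turned into $AY$.

### C. Notation

We write $\gamma=\mathcal N(0,I_d)$. The vectors $\xi,\xi'$ are independent with law $\mathcal N(0,I_k)$. For complex vectors, $x\cdot y=\sum x_iy_i$ is bilinear and $|x|$ is the Hermitian norm. The letters $c,C$ denote positive absolute constants that may change from line to line, and $C_k$ depends only on $k$.

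## III. Simulation of an arbitrary encoder

In this section, we state and prove the main result. The lemmas it uses are proved in the appendices.

### A. Main result

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $d,k,b\ge1$ be integers, $m\ge3$ and $L\ge k\ln m$. Assume one of the following:*

*(i) $\mathcal U=\{u:|u|=r\}$ with $r^2\le L/m$, and $m\ge m_b+CL^2(b+L)^{2/3}$;*

*(ii) $\mathcal U=\{u:|u|^2\le L/m\}$, and $m\ge m_b+CL^2\big((b+L)^{2/3}+\sqrt d\big)$.*

*Then, for every $b$-bit encoder $f$, there are Markov kernels $S_\Gamma$ from $\mathbb R^k$ to $\{1,\dots,2^b\}$ such that*
$$\mathbb E_\Gamma\,\sup_{u\in\mathcal U}\ \mathrm{TV}\Big(\mathrm{Law}\big(f(\Gamma u+G)\mid\Gamma\big),\ S_\Gamma\circ\mathcal N(u,I_k/m)\Big)\le e^{-L}.$$

When $b\le d$ and $L=o(b^{1/6})$, one can take $m=(1+o(1))m_b$ in case (i). The same holds in case (ii) if moreover $b\gg L^2\sqrt d$.

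*Proof.* **Step 1: holomorphic extension.** For $t\in\mathbb C$ with $|t|\le1/4$, $x\in\mathbb C^d$ and $y\in\mathbb R^d$, let
$$\mathcal K_t(x,y)=(1-t)^{-d/2}\exp\frac{2x\cdot y-x\cdot x-t|y|^2}{2(1-t)} .\tag{1}$$
For real $t$ and $x$, this is the density of $\mathcal N(x,(1-t)I_d)$ with respect to $\gamma$.

In case (i), divide $Y$ and $u$ by $\sqrt{1+r^2}$ and absorb this factor into $f$. The observation of $\mathcal G_m$ for the rescaled $u$ is obtained from the original one by scaling and adding noise. It therefore suffices to treat
$$Y=\Gamma u+\sqrt{1-|u|^2}\,G,\qquad |u|^2\le L/m.$$

For a measurable $A\subset\mathbb R^d$ and $w\in\mathbb C^k$ with $|w|<1/2$, define
$$F_A(w)=\int_A\mathcal K_{w\cdot w}(\Gamma w,y)\,d\gamma(y)\ \text{ in case (i)},\qquad F_A(w)=\int_A\mathcal K_0(\Gamma w,y)\,d\gamma(y)\ \text{ in case (ii)}.$$
The function $F_A$ is holomorphic, and $F_A(u)=\mathbb P(Y\in A\mid\Gamma)$ for real $u$.

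**Step 2: factorization.** Let $J=\lceil C_0L\rceil$, where $C_0\ge1$ is fixed at the end. The constants of the lemmas do not depend on $C_0$. Let $\Lambda=(b+J)^{2/3}$ in case (i) and $\Lambda=(b+J)^{2/3}+\sqrt d$ in case (ii). Set
$$W^2=c_1/(J\Lambda),$$
with $c_1$ from Lemma 4.

Lemma 1 of Appendix A partitions $\mathbb R^d$ into a remainder $R$ and finitely many pieces $P$. The encoder is constant on each piece. Each piece has a center $\mu_P$ with
$$q_P:=|\mu_P|^2\le m_b+CJ(b+J)^{2/3}.$$
Put $a_P=\Gamma^{\mathrm T}\mu_P\sim\mathcal N(0,q_PI_k)$, and define $\Phi_P$ by
$$F_P=\gamma(P)\,g_P\,\Phi_P,\qquad g_P(w)=\exp\big(a_P\cdot w-q_P\,w\cdot w/2\big).\tag{2}$$
Then $\Phi_P(0)=1$, and $F_R+\sum_PF_P\equiv1$. Let $N_P=\sup_{|w|\le W}|\Phi_P(w)|$. By Lemma 4 of Appendix C,
$$\mathbb E N_P^{2J}\le C_1^{2J},\qquad \mathbb E\sup_{|w|\le W}|F_R(w)|\le C4^ke^{-J}.\tag{3}$$

Set $\varepsilon=1/(4C_1)\le1/4$. If the constant in the theorem is large enough in terms of $C_0$, then every piece satisfies
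$$\kappa_P:=m-q_P\ \ge\ \eta:=144J/(\varepsilon W)^2 .$$
In particular, $r_1:=4\sqrt{L/m}\le\varepsilon W/2$.

Let $p_P$ be the Taylor polynomial of $\Phi_P$ of degree $J$. It has real coefficients. By Cauchy's estimate, the homogeneous part of degree $j$ of $\Phi_P$ is bounded by $N_P(|w|/W)^j$. Hence, for $|w|\le\varepsilon W$,
$$|\Phi_P(w)-p_P(w)|\le2^{-J}N_P,\qquad |p_P(w)-1|\le2\varepsilon N_P,\tag{4}$$
and $|p_P(w)|\le N_Pe^{J|w|/W}$ for all $w$.

We also need a tail bound. Let $v$ be real with $|v|\le r_1$, let $\kappa\ge\eta$, and let $\zeta$ be either $v+i\xi/\sqrt\kappa$ or $v+(\xi'+i\xi)/\sqrt\kappa$. Then
$$\mathbb E\big[e^{J|\zeta|/W};\,|\zeta|>\varepsilon W\big]\le2^{-J}.\tag{5}$$
Indeed, $|\zeta|/W\le\varepsilon/2+\varepsilon|(\xi,\xi')|/(12\sqrt J)$ and $k\le J$. Gaussian concentration gives $\mathbb Ee^{2J|\zeta|/W}\le e^{3J}$ and $\mathbb P(|\zeta|>\varepsilon W)\le e^{-10J}$. The Cauchy–Schwarz inequality yields (5).

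**Step 3: backward heat flow.** We omit the index $P$ in this step. For $v\in\mathbb R^k$, define the real number
$$h(v)=\gamma(P)\,\mathbb E\,(gp)(v+i\xi/\sqrt m).$$
The expectation converges because $q<m$. Completing the square gives
$$h(v)=\gamma(P)\Big[(m/\kappa)^{k/2}g(v)\,e^{-|a-qv|^2/(2\kappa)}\Big]\,\mathbb E\,p(v^*+i\xi/\sqrt\kappa),\qquad v^*=\frac{mv-a}{\kappa}.$$
Multiply the bracket by the $\mathcal N(u,I_k/m)$ density at $v$. The result is $g(u)$ times the density of $v$ under which $v^*\sim\mathcal N(u,I_k/\kappa)$.

Let $V\sim\mathcal N(u,I_k/m)$ and $\zeta=u+(\xi'+i\xi)/\sqrt\kappa$. Circular symmetry gives $\mathbb Ep(\zeta)=p(u)$. Therefore, for fixed $\Gamma$,
$$\mathbb E\,h(V)=\gamma(P)g(u)p(u),\qquad \mathbb E\,h(V)^-\le\gamma(P)g(u)\,\mathbb E\,[\mathrm{Re}\,p(\zeta)]^-.\tag{6}$$

**Step 4: the simulator.** Given $V=v$, choose a piece with probability $\sigma_P(v)$ proportional to $h_P(v)^+$, and output the value of $f$ on it. If all these numbers vanish, choose a fixed piece.

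Let $H=\sum_Ph_P$ and $e(v)=\min\{1,|1-H(v)|\}$. Since $\sum_Ph_P^+\ge H$, we have
$$\sigma_P\le h_P^++\sigma_Pe.$$
The total variation distance in the theorem is at most $\sum_P(\mathbb E\sigma_P(V)-F_P(u))^+$. By (6), it is thus at most
$$\mathbb E\,e(V)+\sum_P\mathbb E\,h_P(V)^-+\sum_P\gamma(P)g_P(u)\,|p_P(u)-\Phi_P(u)|.\tag{7}$$

**Step 5: the error.** Let $T_P=e^{r_1|a_P|}$, so that $g_P(v)\le T_P$ for real $|v|\le r_1$. By (4), the last term of (7) is at most $2^{-J}\sum_P\gamma(P)T_PN_P$.

If $N_P\le2C_1$, then (4) shows that $\mathrm{Re}\,p_P\ge0$ on the ball of radius $\varepsilon W$. With (5) and (6), this gives
$$\mathbb E\,h_P(V)^-\le\gamma(P)T_PN_P\big(2^{-J}+\mathbf 1\{N_P>2C_1\}\big).$$

For the first term, note that $\mathbb P(|V|>r_1)\le e^{-2L}$. Let $|v|\le r_1$ and $w=v+i\xi/\sqrt m$. Then $1-H(v)$ is the expectation of $1-\sum_P\gamma(P)(g_Pp_P)(w)$. When $|w|\le\varepsilon W$, this quantity equals
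$$F_R(w)+\sum_P\gamma(P)g_P(w)\big(\Phi_P(w)-p_P(w)\big).$$
Otherwise we bound it by the triangle inequality.

We have $|g_P(w)|=g_P(v)e^{q_P|\xi|^2/(2m)}$. The exponential factor changes the law of $\xi/\sqrt m$ into that of $\xi/\sqrt{\kappa_P}$, with total mass $(m/\kappa_P)^{k/2}\le e^L$. By (4) and (5),
$$|1-H(v)|\le\sup_{|w|\le W}|F_R(w)|+2^{-J}+2e^L2^{-J}\sum_P\gamma(P)T_PN_P .$$

None of these bounds depends on $u$. Since $q_P\le m$, we have $\mathbb ET_P^2\le\mathbb Ee^{8\sqrt L|\xi|}\le e^{40L}$. By (3),
$$\mathbb EN_P^2\le C_1^2,\qquad\mathbb E[N_P^2;N_P>2C_1]\le4C_1^24^{-J}.$$
The Cauchy–Schwarz inequality and $\sum_P\gamma(P)\le1$ now show that the expected supremum of (7) is at most
$$e^{-2L}+C4^ke^{-J}+Ce^{21L}2^{-J}.$$
This is at most $e^{-L}$ for a large absolute constant $C_0$. ∎

### B. Consequence for clustering algorithms

Consider $N$ measurement vectors with parameters in $\mathcal U$ and independent noises, each compressed by its own $b$-bit encoder. Take any algorithm that processes the messages, centralized or not, and allow it to know $\Gamma$.

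A rule that observes $N$ outputs of $\mathcal G_m$ can draw $\Gamma$ itself, simulate the messages, and run this algorithm. For every loss with values in $[0,1]$ that depends on the parameters and the decision, the two risks averaged over $\Gamma$ differ by at most $Ne^{-L}$. Every Bayes lower bound for $\mathcal G_m$ therefore holds for all encoders, up to this error. This includes randomized encoders, because the seeds can be fixed.

## IV. Optimality of the comparison

In this section, we show that $m_b$ is the correct number of linear measurements and that the term $\sqrt d$ in case (ii) is needed.

### A. A matching encoder

The following is a total variation counterpart of [8], obtained by standard rejection sampling [20].

**Proposition 1.** *There is an absolute constant $C$ such that the following holds when $k\le L$ and $CL\le m\le m_b-C\sqrt{m_bL}$. There is a randomized $b$-bit encoder whose message can be converted, using $\Gamma$ and the seed, into a vector with law within $e^{-L}$ of $\mathcal N(u,I_k/m)$ in total variation. This holds for all $|u|^2\le L/m$ and all $\Gamma$ outside an event of probability $e^{-L}$.*

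*Proof.* Assume that the singular values of $\Gamma$ lie in $\sqrt d\pm3\sqrt L$, and set $\rho=\sqrt m/(\sqrt d-3\sqrt L)$. Then $\rho^2d\le m+O(\sqrt{mL})$ and $\rho^2|\Gamma u|^2\le4L$.

The function $x\mapsto-\frac d2\ln(1-x/d)$ has slope at least $1/2$ and equals $b\ln2$ at $m_b$. Lemma 5 of Appendix D therefore applies, and produces $\mathcal N(\rho\Gamma u,I_d)$ up to error $e^{-L}$. The least squares estimate of $u$ has covariance $(\rho^2\Gamma^{\mathrm T}\Gamma)^{-1}\preceq I_k/m$. It remains to add noise. ∎

### B. Role of the energy

Consider the one-bit encoder $f(y)=\mathbf 1\{|y|^2>d+10\sqrt d\}$ with $d$ large. By Chebyshev's inequality, it outputs $1$ with probability at most $0.02$ when $u=0$. When $|u|^2=20/\sqrt d$, it outputs $1$ with average probability at least $0.97$.

If $m\le\sqrt d/2000$, the corresponding laws in $\mathcal G_m$ are at total variation distance at most $0.1$. Every simulator on the ball then has error at least $0.4$. Without the equal-energy condition, order $\sqrt d$ linear measurements are thus needed even for $b=1$.

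## V. Estimation of the number of clusters

In this section, we determine how many compressed vectors are needed to find $K$.

Fix $k\ge2$, and let $\Delta\ge1$. Let $\mathcal M$ be the class of mixtures $\sum_{j\le K}\alpha_j\mathcal N(\varphi_j,I_d)$, with $K$ unknown, whose centroids span a subspace of dimension at most $k$ and satisfy
$$\alpha_j\ge1/d,\qquad|\varphi_j|\le\sqrt d,\qquad|\varphi_i-\varphi_j|\ge\Delta\quad(i\ne j).$$
Each of $N$ independent vectors is compressed by its own randomized $b$-bit encoder, fixed in advance. Let $N^*(b)$ be the least $N$ for which some encoders and some estimator find $K$ with probability at least $2/3$ throughout $\mathcal M$.

**Theorem 2.** *Let $d\to\infty$, $b\le d$ and $\lambda=d/(m_b\Delta^2)$.*

*(a) If $\lambda/\ln d\to\infty$ and $\lambda=o(b^{1/6})$, then $\ln N^*(b)\ge(4\pi^2-o(1))\lambda$. This holds even for mixtures with equal weights.*

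*(b) If $b\ge C_k(\lambda+\ln d)$, then $\ln N^*(b)\le C_k(\lambda+\ln d)$.*

*(c) If a second group of encoders may depend on the messages of a first group, then $d^{C_k}$ one-bit messages suffice.*

*Proof of (a).* Choose $\omega\to\infty$ so slowly that $L=\omega\lambda=o(b^{1/6})$. Apply Theorem 1(i) in dimension $2$, with $m=(1+o(1))m_b$ and $r=\sqrt{L/m}$.

We compare the uniform distributions on regular polygons with $K$ and $K+1$ vertices, inscribed in the circle $|u|=r$. With probability $1-o(1)$, the singular values of $\Gamma$ lie in $\sqrt d\,(1\pm d^{-1/4})$. Let $K$ be the largest integer such that
$$2r\sin\frac{\pi}{K+1}\,\sqrt d\,(1-d^{-1/4})\ge\Delta .$$
Then $K^2/L=(4\pi^2+o(1))\lambda$ and $K/L\to0$. On the above event, both embedded mixtures belong to $\mathcal M$.

For $n\in\{K,K+1\}$, let $Q_n$ be the law of $\sqrt m\,V$ when $u$ is uniform on the $n$-gon. Let $Q_\infty$ be its law when $u$ is uniform on the circle. In polar coordinates $(\varrho,\vartheta)$,
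$$\frac{dQ_n}{dQ_\infty}=1+2\sum_{j\ge1}\frac{I_{jn}(\varrho\sqrt L)}{I_0(\varrho\sqrt L)}\cos(jn\vartheta),\qquad I_l(x)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{x\cos\vartheta+il\vartheta}d\vartheta .$$
Shifting the contour by $ia$, with $a>0$, gives
$$I_l(x)\le e^{-la}I_0(x\cosh a)\le e^{-la+x(\cosh a-1)}I_0(x).$$

Take $a=n/L$. On the set $\varrho\le(1+\omega^{-1/4})\sqrt L$, the density differs from $1$ by at most $e^{-(1/2-o(1))n^2/L}$. The complement has probability at most $e^{-\sqrt\omega\lambda/2}$ under $Q_n$ and under $Q_\infty$. The squared Hellinger distance between $Q_K$ and $Q_{K+1}$ is therefore at most $e^{-(4\pi^2-o(1))\lambda}$.

Suppose that $\ln N\le(4\pi^2-\delta)\lambda$ for a fixed $\delta>0$. Then $\mathrm{TV}(Q_K^{\otimes N},Q_{K+1}^{\otimes N})\to0$ and $Ne^{-L}\to0$. By Section III-B, every estimator errs with probability at least $1/2-o(1)$, averaged over $\Gamma$ and the two polygons. Its error thus exceeds $1/3$ for some member of $\mathcal M$. ∎

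*Proof of (b).* Write $\widehat\Pi(\theta)=\sum_j\alpha_je^{i\theta\cdot\varphi_j}$. By Lemma 6 of Appendix E, it suffices to estimate $\widehat\Pi$ within $1/(10d)$, uniformly on a ball of radius $\Omega=C_k/\Delta$. Any member of $\mathcal M$ that fits the estimate to this accuracy has the correct number of clusters.

Apply Lemma 5 with $r=\sqrt d$ and $\rho^2d=L=cb$, where $c$ is small. Up to total error $Ne^{-cb}$, the receiver obtains independent vectors $X_n$ with law $\sum_j\alpha_j\mathcal N(\rho\varphi_j,I_d)$. An unbiased estimate of $\widehat\Pi(\theta)$ is
$$e^{|\theta|^2/(2\rho^2)}\,\frac1N\sum_ne^{i\theta\cdot X_n/\rho}.$$
By symmetrization and contraction, its expected uniform error is at most
$$Ce^{\Omega^2/(2\rho^2)}\big(1+\Omega\sqrt d/\rho\big)/\sqrt N .$$
Since $\Omega^2/\rho^2\le C_k\lambda$, some $N\le e^{C_k(\lambda+\ln d)}$ makes this smaller than $1/(100d)$. The assumption on $b$, with a large enough constant, gives $Ne^{-cb}\le0.1$. ∎

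*Proof of (c).* By randomized rounding, one bit gives an unbiased estimate of any bounded function of $Y$. Clip the entries of $YY^{\mathrm T}$ at a large power of $d$. Polynomially many bits then estimate
$$\mathbb E\,YY^{\mathrm T}-I_d=\sum_j\alpha_j\varphi_j\varphi_j^{\mathrm T}$$
within $d^{-8}$ in operator norm, with high probability.

This matrix has rank at most $k$. Every centroid is therefore within $\sqrt{2d^{-7}}$ of the leading $k$-dimensional eigenspace $E$ of the estimate. For $|\theta|\le\Omega$, projecting $\theta$ onto $E$ changes $\widehat\Pi(\theta)$ by $o(1/d)$.

The second group estimates $\widehat\Pi(\theta)=e^{|\theta|^2/2}\,\mathbb Ee^{i\theta\cdot Y}$ within $1/(20d)$ on a $d^{-2}$-net of the ball of radius $\Omega\le C_k$ in $E$. This takes $d^{C_k}$ bits. Since $\widehat\Pi$ is $\sqrt d$-Lipschitz, we conclude as in (b). ∎

The function $N^*$ is nonincreasing, so Theorem 2 also locates a threshold. Suppose that $1\le\Delta^2\le d/(\ln d)^8$. Then $N^*(b)$ is polynomial in $d$ when $b$ is at least a constant times $d/(\Delta^2\ln d)$, and superpolynomial when $b=o(d/(\Delta^2\ln d))$. For fixed $\Delta$, comparison with $b=d^{6/7+o(1)}$ gives $N^*(1)\ge\exp(d^{1/7-o(1)})$, in contrast with (c).

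## VI. Conclusion & perspectives

Within the range of Theorem 1, noise folding is caused by compressing without knowledge of the signal subspace, and no nonlinear encoder avoids it. A $b$-bit message is a degraded version of about $m_b$ linear measurements. The simulation is accurate enough to transfer superpolynomial lower bounds, such as the one for the number of clusters.

Three questions remain open. We do not know whether the range $L=o(b^{1/6})$ can be extended to $L=o(b)$. The constants in parts (a) and (b) of Theorem 2 do not match. Finally, our encoders act on one vector at a time, and joint compression of many vectors at one sensor is not covered.

## Appendix A: Partition of the quantization cells

Let $M=4(b+J)^{1/3}$ and $s=4\sqrt{dJ}+8J$.

**Lemma 1.** *For every $b$-bit encoder $f$ and $J\ge1$, there is a partition of $\mathbb R^d$ into a set $R$ with $\gamma(R)\le3e^{-4J}$ and finitely many pieces on which $f$ is constant. Each piece $P$ has a center $\mu$ with the following properties, where $q=|\mu|^2$ and $\nu$ is the law of $Z=Y-\mu$ for $Y\sim\gamma(\cdot\mid P)$:*

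*(a) $q\le C(b+J)$ and $q\le m_b+CJ(b+J)^{2/3}$;*

*(b) $|Z\cdot\mu|\le2M$ and $\big||Z|^2+q-d\big|\le s+4M$;*

*(c) $d\nu/d\gamma\le e^{C(b+J)}$, and $\ln\mathbb Ee^{h\cdot Z}\le7+M|h|^2$ for all $h\in\mathbb R^d$.*

*Proof.* The shell $\{||y|^2-d|\le s\}$ has measure at least $1-2e^{-4J}$ by the chi-square bounds of [21]. Let $\beta=b\ln2+4J$. We extract a piece from any subset $A$ of the shell with $\gamma(A)\ge e^{-\beta}$.

For $B\subset A$ of positive measure, let $\bar y(B)$ be its barycenter under $\gamma$, and set
$$\Psi(B)=|\bar y(B)|^2+M\ln\gamma(B).$$
Choose $A'\subset A$ with $\Psi(A')\ge\sup\Psi-M$, and put $\mu=\bar y(A')$. For $B\subset A'$,
$$|\bar y(B)-\mu|^2+2\mu\cdot(\bar y(B)-\mu)\le M\Big(1+\ln\frac{\gamma(A')}{\gamma(B)}\Big).\tag{8}$$

Under $\gamma(\cdot\mid A')$, the variable $X=\mu\cdot(Y-\mu)$ is centered. If $X>0$ has probability $p>0$, applying (8) to this event gives
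$$\mathbb E|X|=2p\,\mathbb E[X\mid X>0]\le Mp(1-\ln p)\le M.$$
The bound is trivial if $p=0$. Hence $P=A'\cap\{|X|\le2M\}$ has $\gamma(P)\ge\gamma(A')/2$, and it satisfies (b).

For $B\subset P$, (8) now gives $|\bar y(B)-\mu|^2\le M(6+\ln(\gamma(P)/\gamma(B)))$. Taking $B$ to be the part of $P$ in a half-space, we get
$$\mathbb P(e\cdot Z\ge x)\le e^{6-x^2/M}$$
for every unit vector $e$ and $x>0$. Thus $\mathbb E\exp\big((e\cdot Z)_+^2/(2M)\big)\le e^7$, which implies the second part of (c).

Since $\Psi(A')\ge\Psi(A)-M$, we have $\ln(1/\gamma(A'))\le\beta+1+q/M$. Jensen's inequality applied to $e^{\mu\cdot Y}$ gives $q\le2\ln(1/\gamma(A'))$. As $M\ge4$, it follows that $q\le4(\beta+1)$ and
$$\ln(1/\gamma(P))\le b\ln2+\delta,\qquad\delta:=C(J+b/M).$$
The density of $\nu$ with respect to $\gamma$ is $\gamma(P)^{-1}\mathbf 1_P(\mu+z)e^{-\mu\cdot z-q/2}$. This proves the first part of (c).

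We bound $q$ in two ways. First,
$$q\le2b\ln2+2\delta\le m_b+b^2/d+2\delta.$$
Second, $P$ lies in the shell and in a ball of squared radius $\varrho^2=d-q+s+4M$. That ball has volume at most $(2\pi e\varrho^2/d)^{d/2}$, so $\gamma(P)\le(\varrho^2/d)^{d/2}e^{s/2}$. Therefore $\varrho^2\ge d4^{-b/d}-2\delta-s$, that is,
$$q\le m_b+2\delta+2s+4M.$$
Since $\min\{b^2/d,\sqrt{dJ}\}\le b^{2/3}J^{1/3}$, we obtain (a).

Finally, intersect each cell of $f$ with the shell, and remove pieces until what is left has measure below $e^{-\beta}$. The process stops because the measure of the pieces is bounded below. The leftovers have total measure at most $2^be^{-\beta}=e^{-4J}$. ∎

## Appendix B: Hermite coefficients of a piece

For a general $Z$, the relative entropy of $\sqrt\tau Z+\sqrt{1-\tau}\,G$ may decay only linearly in $\tau$. The next lemma shows that its main part decays quadratically when $Z$ is sub-Gaussian. Here $G\sim\gamma$ is independent of $Z$.

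**Lemma 2.** *Let $Z$ have a bounded density $\phi$ with respect to $\gamma$. Assume that $\mathrm{KL}(Z\|\gamma)\le B$ and that $\ln\mathbb Ee^{h\cdot Z}\le D+M|h|^2$ for all $h$, where $M\ge1$. Then, for $0<\tau\le1/(2M)$,*
$$\mathrm{KL}\big(\sqrt\tau Z+\sqrt{1-\tau}\,G\,\big\|\,\gamma\big)\le C(\tau^2MB+\tau MD).$$

*Proof.* Let $X_\tau$ be the sum of $\tau Z$ and an independent Brownian bridge on $[0,1]$. Its Föllmer drift is
$$\theta_\tau(x)=\frac{\mathbb E[Z-X_\tau\mid X_\tau=x]}{1-\tau}.$$
Put $a_\tau=\mathbb E|\theta_\tau(X_\tau)|^2$. We use three standard facts [14]:

- the law of $X$ has density $\phi(X_1)$ with respect to Wiener measure;
- $\theta_\tau(X_\tau)$ is a martingale;
- $\mathrm{KL}(X_\tau\|\mathcal N(0,\tau I_d))=\frac12\int_0^\tau a_\sigma\,d\sigma$.

The last quantity is the one to be bounded. Since $a_\tau$ is nondecreasing, it is at most $\tau a_\tau/2$. For the same reason, $a_\tau\le4B$ for $\tau\le1/2$.

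Let $\tau\le1/4$, $X'=X_\tau$ and $X''=X_{2\tau}-X_\tau$. The density of $(X',X'')$ with respect to $\mathcal N(0,\tau I_d)^{\otimes2}$ depends only on $X'+X''$. The pair is therefore exchangeable, and its mutual information satisfies
$$I(X';X'')\le\mathrm{KL}(X_{2\tau}\|\mathcal N(0,2\tau I_d))\le\tau a_{2\tau}.$$

Write $\theta=\theta_{2\tau}(X_{2\tau})$, $\theta'=\theta_\tau(X')$ and $\theta''=\theta_\tau(X'')$. The martingale property and exchangeability give $\mathbb E[\theta\mid X']=\theta'$ and $\mathbb E[\theta\mid X'']=\theta''$. Hence
$$0\le\mathbb E|\theta-\theta'-\theta''|^2=a_{2\tau}-2a_\tau+2\,\mathbb E\,\theta'\cdot\theta''.\tag{9}$$

The vector $(Z-X_\tau)/(1-\tau)$ is the sum of $Z$ and an independent Gaussian vector of variance $\tau/(1-\tau)$. By Jensen's inequality, $\ln\mathbb Ee^{h\cdot\theta'}\le D+2M|h|^2$. For every $x>0$, the variable
$$\exp\big(x\,\theta'\cdot\theta''-2Mx^2|\theta''|^2-D\big)$$
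therefore has mean at most $1$ under the product of the marginals. The Donsker–Varadhan inequality, optimized over $x$, gives
$$\mathbb E\,\theta'\cdot\theta''\le2\sqrt{2Ma_\tau(D+\tau a_{2\tau})}.$$
Inserting this in (9) and solving the quadratic inequality yields
$$\sqrt{2a_\tau}\le\big(1+4\sqrt{M\tau}\big)\sqrt{a_{2\tau}}+4\sqrt{MD}.$$

Iterate from $\tau$ up to $2^n\tau\in(1/(4M),1/(2M)]$. The product of the factors $1+4\sqrt{M2^i\tau}$ is bounded by an absolute constant. Thus $a_\tau\le C(2^{-n}B+MD)\le C(\tau MB+MD)$. ∎

Let $\mathcal H_j\subset L^2(\gamma)$ be the complex span of the Hermite polynomials of total degree $j$.

**Lemma 3.** *Let $1\le M\le B$. Let $Z\sim\nu$ satisfy $d\nu/d\gamma\le e^B$ and $\ln\mathbb Ee^{h\cdot Z}\le7+M|h|^2$ for all $h$. Then, for all $j\ge1$ and $p\in\mathcal H_j$,*
$$\mathbb E|p(Z)|\le\big(C\sqrt{MB}\big)^{j/2}\,\|p\|_{L^2(\gamma)} .$$

*Proof.* Assume that $\|p\|_{L^2(\gamma)}=1$, and let
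$$\ell(x)=\sup_h\big\{\ln|p(x+h)|-\sqrt j\,|h|\big\}.$$
This function is $\sqrt j$-Lipschitz and at least $\ln|p|$. Taylor's formula and the bound $|h|^ie^{-\sqrt j|h|}/i!\le j^{-i/2}$ give
$$e^{\ell}\le\sum_{i=0}^jj^{-i/2}|\nabla^ip|,$$
where $|\cdot|$ is the Frobenius norm. Since $\int|\nabla^ip|^2d\gamma=j!/(j-i)!\le j^i$, we get $\int e^\ell d\gamma\le j+1$.

Fix $x>0$ with $\nu(|p|\ge x)=e^{-r}>0$. Let $Z'$ have the law $\nu$ conditioned on this event. It satisfies the assumptions of Lemma 2 with $B+r$ in place of $B$ and $D=7+r$. Take $\tau=c/\sqrt{MB}$ with $c$ small, and $X=\sqrt\tau Z'+\sqrt{1-\tau}\,G$. Then $\mathrm{KL}(X\|\gamma)\le1+r/2$. By the Donsker–Varadhan inequality,
$$\mathbb E\,\ell(X)\le\ln(j+1)+1+r/2 .$$

On the other hand, $\mathbb E[p(X)\mid Z']=\tau^{j/2}p(Z')$. Gaussian concentration gives
$$\ln(\tau^{j/2}x)\le\ln\mathbb E[e^{\ell(X)}\mid Z']\le\mathbb E[\ell(X)\mid Z']+j/2 .$$
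Averaging over $Z'$, we obtain $\ln(\tau^{j/2}x)\le3j+r/2$. This means that $\nu(|p|\ge x)\le(e^{3j}\tau^{-j/2}/x)^2$. Integration over $x$ gives $\mathbb E|p(Z)|\le2e^{3j}\tau^{-j/2}$. ∎

## Appendix C: Bounds in the complex domain

**Lemma 4.** *There are absolute constants $c_1>0$ and $C_1\ge1$ such that (3) holds whenever $J\ge k$.*

*Proof.* Norms $\|\cdot\|_p$ refer to the randomness of $\Gamma$. For $|w|\le1/2$ and $\phi\in L^2(\gamma)$, set
$$\mathcal T_w\phi=\int\mathcal K_{w\cdot w}(\Gamma w,z)\phi(z)\,d\gamma(z).$$
For fixed $\Gamma$, the kernel belongs to $L^2(\gamma)$.

The operator $\mathcal T_w$ maps $\exp(h\cdot z-|h|^2/2)$ to $\exp(h\cdot\Gamma w-|h|^2\,w\cdot w/2)$. Two such images have inner product $\exp(|w|^2\,h\cdot h')$. Expanding in $h$ shows that $\mathcal T_w$ maps $\mathcal H_j$ into the $j$th Wiener chaos of $\Gamma$ and multiplies $L^2$ norms by $|w|^j$. In particular, it is an $L^2$ contraction.

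On the $j$th chaos, hypercontractivity gives $\|\cdot\|_p\le(p-1)^{j/2}\|\cdot\|_2$ for $p\ge2$ [22, Ch. 5]. Let $\nu$ be as in Lemma 1 and let $\psi$ be bounded. By Lemma 3 and duality, the component of $\psi\,d\nu/d\gamma$ in $\mathcal H_j$ has norm at most $(C\Lambda)^{j/2}\sup|\psi|$. If $c_1$ is small, then for $|w'|\le4W$,
$$\big\|\mathcal T_{w'}(\psi\,d\nu/d\gamma)\big\|_{4J}\le\sup|\psi|\sum_{j\ge0}(CJ\Lambda|w'|^2)^{j/2}\le2\sup|\psi|.\tag{10}$$

Fix $|w|\le2W$, and write $t=w\cdot w$ and $x=\Gamma w$. We show that
$$\Phi_P(w)=\chi\;\mathcal T_{w'}(\psi\,d\nu/d\gamma),\tag{11}$$
where $|w'|\le2|w|$, $\|\chi\|_{4J}\le C$, and $\psi$ is deterministic with $|\psi|\le C$ on the support of $\nu$.

*Case (i).* Substituting $y=\mu+z$ in (1) gives (11) with $w'=w$ and
$$\psi(z)=\exp\Big(-\frac{t\,\mu\cdot z}{1-t}\Big),\qquad\chi=\exp\Big(\frac{t\,(a_P\cdot w-tq/2)}{1-t}\Big).$$
The function $\psi$ is bounded by Lemma 1(b), because $|t|M\le C$. Lemma 1(a) gives $|w|^4q\le C/J^2$. Thus $\ln|\chi|$ is Gaussian with bounded mean and variance at most $C/J^2$, which bounds $\|\chi\|_{4J}$.

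*Case (ii).* By the contraction principle, the equation $t'=t(1-t')^2$ has a solution with $|t'|\le2|t|$. It satisfies $t'=t+O(|t|^2)$. Put $w'=(1-t')w$, so that $w'\cdot w'=t'$. Comparing $\mathcal K_0(x,\mu+z)$ with $\mathcal K_{t'}((1-t')x,z)$ gives (11) with
$$\psi(z)=(1-t')^{d/2}\exp\Big(\frac{tq}2+\frac{t'|z|^2}{2(1-t')}\Big),\qquad\chi=\exp(-t'\,x\cdot x/2).$$
Here
$$\ln|\psi(z)|\le|t|\,\big||z|^2+q-d\big|+C|t|^2(d+|z|^2).\tag{12}$$
This is bounded by Lemma 1(b) and the choice of $W$. Next, $|x|^2$ is a Gaussian quadratic form with trace $d|w|^2$ and operator norm at most $|w|^2$. Hence
$$\mathbb E|\chi|^{4J}\le\mathbb Ee^{4J|w|^2|x|^2}\le e^{8J|w|^4d}\le C^J.$$

In both cases, (10), (11) and the Cauchy–Schwarz inequality give $\|\Phi_P(w)\|_{2J}\le C$.

We turn to the remainder. In case (i), $F_R(w)=\mathcal T_w\mathbf 1_R$. In case (ii), $F_R(w)=\chi\,\mathcal T_{w'}(\psi\mathbf 1_R)$, where $\psi$ is taken with $q=0$. Since $|t|\le4c_1/\sqrt d$, (12) shows that $\|\psi\|_{L^4(\gamma)}\le C$. In both cases, the $L^2$ contraction gives
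$$\mathbb E|F_R(w)|\le C\gamma(R)^{1/4}\le Ce^{-J}.$$

Finally, $|\Phi_P|^{2J}$ and $|F_R|$ are subharmonic. Their suprema on the ball of radius $W$ in $\mathbb C^k$ are at most $4^k$ times their averages on the ball of radius $2W$. Taking expectations proves (3). ∎

## Appendix D: Simulation of a Gaussian channel

**Lemma 5.** *Let $0<\rho<1$, $r\ge0$ and $1\le L\le\rho^2d$. Assume that*
$$b\ln2\ge-\tfrac d2\ln(1-\rho^2)+\rho^2r^2+C\rho\sqrt{dL}.$$
*There is a randomized $b$-bit encoder and a decoder which, for every $|\varphi|\le r$, turn $Y=\varphi+G$ into a vector with law within $e^{-L}$ of $\mathcal N(\rho\varphi,I_d)$ in total variation.*

*Proof.* The target is $X=\rho Y+\sqrt{1-\rho^2}\,G'$, with $G'\sim\gamma$ independent. Write $X=\rho\varphi+G''$, so that $G''\sim\gamma$. Given $Y$, the density of $X$ with respect to $\gamma$ is $\mathcal K=\mathcal K_{\rho^2}(\rho Y,\cdot)$, and
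$$2\ln\mathcal K(X)=-d\ln(1-\rho^2)+\rho^2|\varphi|^2+2\rho\,\varphi\cdot G''+|G''|^2-|G'|^2 .$$
The difference $|G''|^2-|G'|^2$ has the law of $2\rho$ times the inner product of two independent standard Gaussian vectors. Let $\Theta=2^b/(10L)$ and $\delta(Y)=\mathbb P(\mathcal K(X)>\Theta\mid Y)$. Bernstein's inequality and the Gaussian tail bound give $\mathbb E\delta(Y)\le e^{-L}/6$.

The seed contains $2^b$ independent vectors $X_i\sim\gamma$. The encoder accepts each with probability $\min\{1,\mathcal K(X_i)/\Theta\}$. It sends the first accepted index, or $1$ if there is none, and the decoder outputs the corresponding vector.

An accepted vector has density proportional to $\min\{\mathcal K,\Theta\}$, which is within $\delta(Y)$ of the target. No vector is accepted with probability at most $e^{-10L(1-\delta(Y))}$. The error is thus at most $3\,\mathbb E\delta(Y)+e^{-5L}\le e^{-L}$. ∎

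## Appendix E: Low frequencies determine the number of clusters

**Lemma 6.** *If two members of $\mathcal M$ with mixing distributions $\Pi,\Pi'$ have different numbers of clusters, then $|\widehat\Pi(\theta)-\widehat\Pi'(\theta)|\ge1/(4d)$ for some $|\theta|\le C_k/\Delta$.*

*Proof.* Suppose that $\Pi$ has more atoms. The open balls of radius $\Delta/2$ around them are disjoint, so some atom $x_0$ is at distance at least $\Delta/2$ from $\mathrm{supp}\,\Pi'$. The set $\mathcal X=\{x_0\}\cup\mathrm{supp}\,\Pi'$ is $\Delta/2$-separated and spans a space $E$ of dimension at most $k+1$.

Let $\beta$ be the characteristic function of a fixed smooth radial density on the unit ball of $E$. It is real on $\mathbb R^d$ and decays rapidly on $E$. If $\Omega_0=C_k/\Delta$ with $C_k$ large, a packing bound shows that the symmetric matrix $\big(\beta(\Omega_0(x-x'))\big)_{x,x'\in\mathcal X}$ has absolute off-diagonal row sums at most $1/2$. Its diagonal entries equal $1$.

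There are therefore real coefficients with $\sum_x|c_x|\le2$ such that
$$h=\sum_{x\in\mathcal X}c_x\,\beta(\Omega_0(\cdot-x))$$
equals $1$ at $x_0$ and $0$ on $\mathrm{supp}\,\Pi'$. Then $\int h^2\,d(\Pi-\Pi')\ge1/d$. The function $h^2$ is the Fourier transform of a complex measure of total variation at most $4$, supported in the ball of radius $2\Omega_0$. The claim follows. ∎
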